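# Smallest equivalent subsystems of consistent linear systems: the approximation threshold is 3/2

Claude

*Autonomous unpublished manuscript*

A constraint of a parametric linear program is superfluous when it can be dropped without changing the optimal sets or the optimal values, whatever the cost vector. Constraints that are superfluous one by one need not be superfluous together. This paper determines how well they can be eliminated simultaneously in polynomial time, for finite consistent systems with rational data. For each fixed $\varepsilon>0$, we give a polynomial algorithm that returns an equivalent subsystem at most $3/2+\varepsilon$ times as large as a smallest one, and we prove that achieving the ratio $3/2-\varepsilon$ is NP-hard. The difficulty lies entirely in the implicit equalities. If the feasible set has codimension $d$ and $\tau$ implicit equalities are needed, the algorithm keeps at most $(1+\varepsilon)d+\tau/2$ of them. Unless P = NP, the bound $d+\tau/2$ is asymptotically optimal for every ratio $\tau/d$.

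Key Words: linear inequality systems, linear programming, excess of information, redundancy, positive bases, approximation algorithms.

Mathematics Subject Classifications: 90C05; 68W25; 68Q17; 52B55

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a consistent system of $m=|T|<\infty$ inequalities in $\mathbb R^n$. It gives rise to the dual pair of problems

$$P(c):\ \inf c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

$$D(c):\ \sup\sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R^T_+,$$

with parameter $c\in\mathbb R^n$. We write $F$ for the solution set of $\sigma$, $F^*(c)$ and $\Lambda^*(c)$ for the two optimal sets, and $v(c)$ and $v^D(c)$ for the two optimal values. A subscript $S$ indicates the same objects for the subsystem indexed by $S\subset T$. In algorithmic statements, the data are rational and written in binary.

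Goberna, Jornet and Molina [13] characterized the indices whose individual elimination preserves each of these mappings. To simplify a model, one wants to eliminate as many indices as possible at once. We call $S$ *equivalent* if $F_S=F$. This is the same as preserving any one of $F^*$, $v$ and $v^D$ (Proposition 3.1). Let $\operatorname{opt}(\sigma)$ be the smallest cardinality of an equivalent set.

Let $T_0$ be the set of *implicit equalities*, i.e., of the indices $t$ with $a_t'x=b_t$ on $F$. Let $f$ be the number of facets of $F$ and let $d=n-\dim F$. Then

$$\operatorname{opt}(\sigma)=f+\tau,\qquad d\le\tau\le2d,$$

where $\tau$ is the smallest number of implicit equalities that, as inequalities, define the affine hull of $F$. We prove the following results.

**(A)** For each fixed $\varepsilon>0$, an equivalent set with at most

$$f+(1+\varepsilon)d+\frac\tau2\ \le\ \Big(\frac32+\varepsilon\Big)\operatorname{opt}(\sigma)$$

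elements can be found in polynomial time (Proposition 6.1).

**(B)** For each $\varepsilon>0$, it is NP-hard to approximate $\operatorname{opt}(\sigma)$ within the factor $3/2-\varepsilon$ (Proposition 7.1). More precisely, the bound $d+\tau/2$ is asymptotically optimal for every ratio $\tau/d$, unless P = NP (Corollary 7.1).

In other words, of the $2d-\tau$ constraints that can be saved with respect to the bound $2d$, essentially one half can be saved efficiently, and no more.

Section 3 reduces the problem to the choice of a small positively spanning set of vectors. Sections 4 and 5 develop the two parts of the algorithm, which are assembled in Section 6. Section 7 contains the lower bound.

The following example shows that the order of elimination matters.

**Example 1.1** Let $n\ge2$ and let $\sigma$ consist of $x_i\ge0$ and $-x_i\ge0$ for $i=1,\dots,n$, together with $-\sum_ix_i\ge0$. Then $F=\{0_n\}$. The last constraint is redundant, and eliminating it leaves $2n$ constraints, none of them redundant. Eliminating the constraints $-x_i\ge0$ instead leaves only $n+1$.

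The study of redundancy goes back to Boot [7] and to Charnes, Cooper and Thompson [8]; see also [14]. The algorithms in [9], [12] and [5] detect and remove redundant constraints. Telgen [23] obtained minimal representations when implicit equalities may be rewritten as equations. Here no rewriting is allowed: the result must be a subsystem, so that its multipliers are variables of the original dual problem. By Steinitz's theorem ([22], see also [11]), every equivalent subsystem without redundant constraints has at most $f+2d$ elements. This gives the ratio 2, and we know of no better ratio for general systems in the literature. For inconsistent systems, the problem is that of finding a smallest infeasible subsystem, which is hard to approximate [2].

One special case has a long history. If $\sigma$ has a constraint $x_i-x_j\ge0$ for each arc $(i,j)$ of a digraph, then computing $\operatorname{opt}(\sigma)$ is the minimum equivalent digraph problem [17]. Khuller, Raghavachari and Young [15] proved that this problem is MAX SNP-hard and obtained the ratio $\pi^2/6+\varepsilon$ by contracting long cycles. Vetta [24] and Berman, DasGupta and Karpinski [6] reached $3/2$. Sou [21] studied the extension to constraints $x_i-x_j\ge b_{ij}$, and [10] relates positively spanning sets to strongly connected digraphs. Thus (A) extends the ratio of [24] and [6], up to $\varepsilon$, to all finite consistent systems, and (B) shows that it is the correct ratio in this generality. Neither statement improves the known bounds for digraphs.

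Some ideas are borrowed. The first phase of our algorithm follows the contraction scheme of [15]. The partition used in Proposition 5.1 comes from Shephard's diagrams of positive bases [20]. The passage from a large gap to a small improving exchange is in the spirit of local search for matroid matching [16]. The encoding of label cover by linear equations follows the hardness proofs for sparse solutions in [3] and [1].

## 2 Preliminaries

We use the basic theory of polyhedra and the polynomial solvability of linear programs, for which we refer to [19].

Let $\mathcal A=(a_t)_{t\in U}$ be a finite family of vectors, with repetitions and zero vectors allowed. Let $E$ be its linear span and $d=\dim E$. For $X\subset U$, the symbols $\operatorname{cone}X$, $\operatorname{span}X$ and $\operatorname{rk}X$ refer to the vectors $a_t$, $t\in X$. Put

$$N(X)=\Big\{\lambda\in\mathbb R^X\ \Big|\ \sum_{t\in X}\lambda_ta_t=0\Big\},\qquad \nu(X)=\dim N(X)=|X|-\operatorname{rk}X.$$

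Adding an element to $X$ increases $\nu(X)$ by 0 or 1.

We say that $X$ is *balanced* if it is empty or $N(X)$ contains a strictly positive vector. Equivalently, $\operatorname{cone}X=\operatorname{span}X$. A *positive circuit* is a minimal nonempty balanced set. The positive circuits contained in $X$ are the supports of the extreme rays of $N(X)\cap\mathbb R_+^X$, and each positive circuit $P$ satisfies $\nu(P)=1$.

The set $X$ is *generating* if $\operatorname{cone}X=E$. A minimal generating set is a *positive basis*. All our families will have $U$ balanced, and hence generating. We denote by $\tau(\mathcal A)$ the smallest cardinality of a generating set.

Given a balanced set $B$, let $\mathcal A/B$ be the family of the images of the $a_t$, $t\in U\setminus B$, in $E/\operatorname{span}B$. Since $\operatorname{span}B=\operatorname{cone}B$, the following facts are immediate.

- A set $X\subset U\setminus B$ is balanced (generating) in $\mathcal A/B$ if and only if $X\cup B$ is balanced (generating) in $\mathcal A$. Its rank in $\mathcal A/B$ is $\operatorname{rk}(X\cup B)-\operatorname{rk}B$.
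- If $X$ is balanced (generating) in $\mathcal A$, then $X\setminus B$ is balanced (generating) in $\mathcal A/B$. In particular, $\tau(\mathcal A/B)\le\tau(\mathcal A)$.

We always compute $\mathcal A/B$ from the original data, by applying a rational matrix whose kernel is $\operatorname{span}B$. All numbers therefore have polynomial size.

**Lemma 2.1** *(i) A balanced set $X$ is a union of at most $\nu(X)$ positive circuits.*

*(ii) If $B$ is balanced and $P$ is a positive circuit of $\mathcal A/B$, then a positive circuit of $\mathcal A$ containing $P$ can be found in polynomial time.*

Proof. (i) Apply Carathéodory's theorem to a strictly positive vector of the pointed cone $N(X)\cap\mathbb R_+^X$, whose dimension is $\nu(X)$.

(ii) Fix $s\in P$. Since $P\cup B$ is balanced, the polyhedron $\{\lambda\in N(P\cup B)\mid\lambda\ge0,\ \lambda_s=1\}$ is nonempty. Compute one of its vertices. Its support $P'$ is a positive circuit of $\mathcal A$. The set $P'\setminus B$ is nonempty, contained in $P$ and balanced in $\mathcal A/B$, so it equals $P$. ■

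## 3 Superfluous sets relative to the primal and dual mappings

For the system $\sigma$, we take $\mathcal A=(a_t)_{t\in T_0}$ and denote its span by $E$. Choose $\bar x\in F$ satisfying strictly all the constraints outside $T_0$. If $a_t'u\ge0$ for all $t\in T_0$, then $\bar x+\eta u\in F$ for small $\eta>0$, so $u\in E^\perp$. By Farkas' Lemma, $\operatorname{cone}T_0=E$. Moreover, the affine hull of $F$ is $\bar x+E^\perp$, so the two meanings of $d$ agree.

We say that $t\notin T_0$ *defines* a facet $G$ of $F$ if $G=\{x\in F\mid a_t'x=b_t\}$. The next result collects standard facts in the form we need.

**Proposition 3.1** *For $S\subset T$, the following conditions are equivalent:*

*(i) $F_S=F$.*

*(ii) $F_S^*=F^*$.*

*(iii) $v_S=v$.*

*(iv) $v_S^D=v^D$.*

*(v) Whenever $\Lambda^*(c)\ne\emptyset$, some element of $\Lambda^*(c)$ has its support in $S$.*

*(vi) $S\cap T_0$ is generating in $\mathcal A$, and each facet of $F$ is defined by some index in $S\setminus T_0$.*

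Proof. Clearly (i) implies (ii) and (iii). Taking $c=0_n$ shows that (ii) implies (i). Both systems are finite and consistent, so linear programming duality gives (iii) ⇒ (iv) ⇒ (v).

Assume (v) and let $s\in T$. Since $v(a_s)\ge b_s$ is finite, $D(a_s)$ is solvable. An optimal solution supported in $S$ shows that $a_s'x\ge b_s$ on $F_S$. Thus (i) holds.

Assume (i). If $a_t'u\ge0$ for all $t\in S\cap T_0$, then $\bar x+\eta u\in F_S=F$ for small $\eta>0$, so $u\in E^\perp$. Farkas' Lemma gives $\operatorname{cone}(S\cap T_0)=E$. Now suppose that no index in $S\setminus T_0$ defines the facet $G$. Then all these constraints are strict at a relative interior point of $G$. Hence $F_S$ contains a neighborhood of this point in the affine hull of $F$, contradicting (i). This proves (vi).

Finally, assume (vi). The constraints in $S\cap T_0$ have solution set $\bar x+E^\perp$. A polyhedron is the intersection of its affine hull with one defining halfspace for each facet, so (i) follows. ■

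**Corollary 3.1** *We have $\operatorname{opt}(\sigma)=f+\tau(\mathcal A)$. The set $T_0$, and a set $T_1$ containing exactly one defining index for each facet and nothing else, can be computed in polynomial time.*

Proof. The formula follows from (vi). One linear program for each index determines $T_0$. To obtain $T_1$, keep $T_0$ and eliminate redundant constraints of $T\setminus T_0$, one at a time, until none is left. ■

For the dual optimal set there is no choice to be made. An index is *binding* if its constraint is active at some point of $F$. We identify each element of $\mathbb R^S$ with its extension by zero.

**Proposition 3.2** *We have $\Lambda_S^*=\Lambda^*$ if and only if $S$ contains all the binding indices.*

Proof. If $s$ is binding, the unit vector supported at $s$ belongs to $\Lambda^*(a_s)$. So the condition is necessary.

Conversely, let $S$ contain the binding indices. If $x\notin F$, the segment from $\bar x$ to $x$ leaves $F$ through a binding constraint violated by $x$. Hence $F_S=F$ and $v_S^D=v^D$. By complementary slackness, every element of $\Lambda^*(c)$ is supported on binding indices, and the conclusion follows. ■

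It remains to approximate $\tau(\mathcal A)$.

## 4 Large positive circuits

In a digraph, a long cycle can be found by enumerating short paths and trying to close them. General families have no paths, so a different search is needed.

**Proposition 4.1** *For each fixed $k\ge2$, there is a polynomial algorithm that, given a family $\mathcal A$ with $U$ balanced, finds a positive circuit with more than $k$ elements or correctly reports that there is none.*

Proof. Start with $B_0=\emptyset$. While $B_j\ne U$, do the following in the family $\mathcal A_j=\mathcal A/B_j$.

1. Test all sets with more than $k$ and at most $k^2$ elements for being positive circuits.
2. Find some positive circuit $P_j$ by linear programming. One exists because $U\setminus B_j$ is nonempty and balanced in $\mathcal A_j$.
3. If either step has found a positive circuit with more than $k$ elements, lift it to $\mathcal A$ by Lemma 2.1(ii) and stop. Otherwise put $B_{j+1}=B_j\cup P_j$.

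This takes polynomial time. Suppose that the procedure reaches $B_j=U$. We prove by downward induction that no $\mathcal A_j$ has a positive circuit with more than $k$ elements. This is trivial for the last family, which is empty.

Assume it for $\mathcal A_{j+1}$, and let $P$ be a positive circuit of $\mathcal A_j$. The set $P\setminus P_j$ is balanced in $\mathcal A_{j+1}$, and its rank there is at least $(|P|-1)-(|P_j|-1)$. Its value of $\nu$ in $\mathcal A_{j+1}$ is therefore at most

$$|P\setminus P_j|-|P|+|P_j|=|P_j\setminus P|.$$

By Lemma 2.1(i) and the induction hypothesis, $|P\setminus P_j|\le k|P_j\setminus P|$. Thus

$$|P|\le k|P_j\setminus P|+|P\cap P_j|\le k|P_j|\le k^2.$$

Since Step 1 found nothing, $|P|\le k$. ■

When large circuits are absent, redundancy has short certificates.

**Proposition 4.2** *Assume that $U$ is balanced and that every positive circuit has at most $k$ elements. If $z\in U\setminus Y$ and $a_z\in\operatorname{cone}Y$, then $a_z\in\operatorname{cone}Y'$ for some $Y'\subset Y$ with $|Y'|\le k^2$.*

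Proof. Write $a_z$ as a combination, with positive coefficients, of a linearly independent set $Y'\subset Y$. Let $P$ be a positive circuit containing $z$. Substituting this expression for $a_z$ in the positive dependence of $P$ shows that $X=Y'\cup(P\setminus\{z\})$ is balanced. Since $Y'$ is independent, $\nu(X)\le|P|-1<k$. Lemma 2.1(i) gives $|Y'|\le|X|\le k^2$. ■

## 5 Exchanges in a positive basis

Throughout this section, $U$ is balanced and $d\ge1$. The next result is the source of the constant $3/2$. It shows that a large positive basis admits many exchanges with any other generating set.

**Proposition 5.1** *Let $X$ be a positive basis and $X^*$ a generating set. Then $|X|\le2d$, and there are at least*

$$2|X|-2d-|X^*|$$

*elements $z\in X\setminus X^*$ such that $(X\setminus\{z\})\cup\{e\}$ is generating for some $e\in X^*\setminus X$.*

Proof. Put $\nu=|X|-d$. The cone $C=N(X)\cap\mathbb R_+^X$ is pointed and has dimension $\nu\ge1$, so it has at least $\nu$ facets. (If $\nu=1$, its only facet is the origin.) To each facet $\Phi$ we associate the nonempty *class*

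$$Q_\Phi=\{t\in X\mid\lambda_t=0\text{ for all }\lambda\in\Phi\}.$$

No coordinate vanishes on the whole of $C$, so distinct classes are disjoint. The coordinate functions indexed by $Q_\Phi$ are proportional on $N(X)$, because each has kernel $\operatorname{span}\Phi$.

A relative interior point of $\Phi$ has support $X\setminus Q_\Phi$. This set is therefore balanced, and $\nu(X\setminus Q_\Phi)=\nu-1$. Hence

$$\operatorname{cone}(X\setminus Q_\Phi)\ \text{ is a subspace of dimension }\ d+1-|Q_\Phi|.\tag{1}$$

Since $X$ is minimal, every class has at least two elements. Thus $|X|\ge2\nu$, i.e., $|X|\le2d$.

Suppose that $Q_\Phi$ has exactly two elements, and let $z\in Q_\Phi\setminus X^*$. The subspace in (1) is a hyperplane of $E$, and the two vectors of the class lie on opposite open sides of it. The generating set $X^*$ has an element $e$ on the same side as $z$. We have $e\notin X$, since $z$ is the only element of $X$ on that side. By (1), $(X\setminus\{z\})\cup\{e\}$ is generating.

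Let $Z$ be the union of the classes with two elements. It remains to bound $|Z\setminus X^*|$ from below. Let $n_2$ be the number of these classes, $n_3$ the number of larger classes, and $n_0$ the number of elements of $X$ in no class. The space $N(Z)$ is obtained from $N(X)$ by requiring the coordinates outside $Z$ to vanish. This amounts to at most $n_3+n_0$ linear equations, so

$$\nu(Z)\ge\nu-n_3-n_0.$$

Using $n_2+n_3\ge\nu$, we get

$$|X|\ge2n_2+3n_3+n_0\ge2\nu+n_3+n_0\ge3\nu-\nu(Z).$$

Thus $\nu(Z)\ge2|X|-3d$. On the other hand,

$$\nu(Z)\le\nu(Z\cap X^*)+|Z\setminus X^*|\le|X^*|-d+|Z\setminus X^*|.$$

The last two inequalities give $|Z\setminus X^*|\ge2|X|-2d-|X^*|$. ■

**Example 5.1** Let $d$ be even and let $u_1,\dots,u_d$ be the unit vectors of $\mathbb R^d$. Let $X$ consist of the triples $u_{2i-1}$, $u_{2i}$, $-u_{2i-1}-u_{2i}$, and let $X^*$ consist of $-u_1,\dots,-u_d$ and $\sum_iu_i$. On the plane of each triple, a vector of $X^*$ projects to zero or to the opposite of a vector of the triple. Hence no exchange is possible. Here $|X|=3d/2$ and $|X^*|=d+1$, and the bound in Proposition 5.1 equals $-1$.

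An exchange does not change the cardinality of $X$. We now show that, when positive circuits are small, a bounded number of exchanges makes some element redundant.

**Proposition 5.2** *Given $k\ge2$ and $\varepsilon>0$, put*

$$\kappa=k^2,\qquad J_0=\lfloor(2\kappa+1)/\varepsilon\rfloor+1,\qquad h=(\kappa+1)^{J_0+1}.$$

*Assume that every positive circuit has at most $k$ elements. If $X$ is generating and*

$$|X|>(1+\varepsilon)d+\tfrac12\tau(\mathcal A),\tag{2}$$

*then there is a generating set $X'$ with $|X'|=|X|-1$ and $|X'\setminus X|\le h$.*

Proof. Let $X^*$ be a smallest generating set. We first move $X$ towards $X^*$ in a bounded number of stages, each made of many exchanges. We then show that few of these exchanges are needed for an improvement.

*The stages.* We construct generating sets $X_0=X,X_1,\dots$, all of cardinality $|X|$. We stop as soon as one of them is not a positive basis.

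Suppose that $X_j$ is a positive basis. By (2) and Proposition 5.1, more than $2\varepsilon d$ elements $z\in X_j\setminus X^*$ have a *partner* $e(z)\in X^*\setminus X_j$ with which they can be exchanged. For each such $z$, Proposition 4.2 gives a set $Y(z)$ with

$$Y(z)\subset(X_j\setminus\{z\})\cup\{e(z)\},\qquad|Y(z)|\le\kappa,\qquad a_z\in\operatorname{cone}Y(z).$$

Join two of these elements $z$ and $\tilde z$ by an edge if $\tilde z\in Y(z)$ or $z\in Y(\tilde z)$. Every subgraph of this graph has average degree at most $2\kappa$, so the graph can be colored with $2\kappa+1$ colors. It therefore has an independent set $I$ with

$$|I|>\frac{2\varepsilon d}{2\kappa+1}.\tag{3}$$

We distinguish two cases.

Case 1: the elements of $I$ have distinct partners. We remove all of them and add their partners. By independence, $Y(z)\subset X_{j+1}$ for each $z\in I$. Hence $X_{j+1}$ is generating.

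Case 2: two elements $z,\tilde z\in I$ have the same partner. We remove only $z$ and add $e(z)$. Then $Y(z)\subset X_{j+1}$, so $X_{j+1}$ is generating. Also $Y(\tilde z)\subset X_{j+1}\setminus\{\tilde z\}$, so $X_{j+1}$ is not a positive basis and the construction stops.

If there is any stage at all, then $|X|\le2d$. Each occurrence of Case 1 decreases $|X_j\setminus X^*|$ by the amount $|I|$ in (3). Hence the construction stops at some $X_J$ with $J\le J_0$. Since $X_J$ is not a positive basis, Proposition 4.2 provides $z_0\in X_J$ and a set $Y_0$ with

$$Y_0\subset X_J\setminus\{z_0\},\qquad|Y_0|\le\kappa,\qquad a_{z_0}\in\operatorname{cone}Y_0.$$

*The exchanges needed.* The added elements belong to $X^*\setminus X$ and are never removed in a stage. The removed elements belong to $X\setminus X^*$ and are never added again. Each added element $e$ replaced exactly one element, which we denote by $z(e)$.

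Let $A$ be the smallest set of added elements with the following two properties.

- It contains all the added elements of $Y_0\cup\{z_0\}$.
- Whenever it contains $e$, it contains all the added elements of $Y(z(e))$.

The added elements of $Y(z(e))$ other than $e$ were added at earlier stages than $e$. Therefore

$$|A|\le(\kappa+1)\sum_{i=0}^{J-1}\kappa^i\le h.$$

Put $R=\{z(e)\mid e\in A\}$ and $\tilde X=(X\setminus R)\cup A$, so that $|\tilde X|=|X|$.

We claim that $a_z\in\operatorname{cone}\tilde X$ for every $z\in R$. We argue by downward induction on the stage at which $z$ was removed. If $z$ was removed in passing from $X_j$ to $X_{j+1}$, then $Y(z)\subset X_{j+1}$. Each element of $Y(z)$ thus belongs to $A$, or to $X\setminus R$, or is an element of $R$ removed at a later stage. In all three cases its vector lies in $\operatorname{cone}\tilde X$. This proves the claim, and shows that $\tilde X$ is generating.

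Finally, each element of $Y_0\cup\{z_0\}$ belongs to $A$ or is an element of $X$ that was never removed. Hence $Y_0\cup\{z_0\}\subset\tilde X$, and $X'=\tilde X\setminus\{z_0\}$ has the required properties. ■

## 6 Small equivalent subsystems

**Proposition 6.1** *For each fixed $\varepsilon\in(0,1)$, there is a deterministic polynomial algorithm that, given a finite consistent rational system $\sigma$, returns an equivalent set $S$ with*

$$|S|\le f+(1+\varepsilon)d+\frac\tau2\le\Big(\frac32+\varepsilon\Big)\operatorname{opt}(\sigma).$$

Proof. Let $k=\lceil1/\varepsilon\rceil$ and let $h$ be as in Proposition 5.2. The algorithm has four steps.

1. Compute $T_0$ and $T_1$ as in Corollary 3.1, and put $\mathcal A=(a_t)_{t\in T_0}$.
2. Start with $B=\emptyset$. While $\mathcal A/B$ has a positive circuit with more than $k$ elements, find one by Proposition 4.1 and add it to $B$.
3. Start with $X=T_0\setminus B$. While $\mathcal A/B$ has a generating set $X'$ with $|X'|=|X|-1$ and $|X'\setminus X|\le h$, replace $X$ by $X'$.
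4. Return $S=T_1\cup B\cup X$.

Steps 2 and 3 have at most $m$ iterations each. An iteration of Step 3 examines $m^{O(h)}$ candidates, each by a rank computation and a linear program. The running time is therefore polynomial.

The set $B$ is balanced throughout, and $B\cup X$ is generating in $\mathcal A$. By Proposition 3.1, $S$ is equivalent.

Let $d_1=\operatorname{rk}B$ and $d_2=d-d_1$. Each iteration of Step 2 increases $\operatorname{rk}B$ by some $r\ge k$ and increases $|B|$ by $r+1$. Hence

$$|B|\le(1+\varepsilon)d_1.$$

After Step 2, the positive circuits of $\mathcal A/B$ have at most $k$ elements. If $d_2=0$, Step 3 ends with $X=\emptyset$. Otherwise, Proposition 5.2 applies to $\mathcal A/B$. In both cases,

$$|X|\le(1+\varepsilon)d_2+\tfrac12\tau(\mathcal A/B)\le(1+\varepsilon)d_2+\tfrac12\tau.$$

Adding these bounds and $|T_1|=f$ gives the first inequality. The second follows from $d\le\tau$ and $\operatorname{opt}(\sigma)=f+\tau$. ■

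## 7 Limits of efficient elimination

An instance of *label cover* consists of a bipartite graph $(W,\mathcal E)$ without isolated vertices, a finite set of labels $\Sigma$, and a set $\Omega_e\subset\Sigma^2$ of admissible pairs for each edge $e$. A labeling $W\to\Sigma$ *satisfies* $e$ if the pair of labels of its ends belongs to $\Omega_e$.

We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [18]. *For every $\delta>0$ there is a finite set $\Sigma$ for which it is NP-hard to distinguish the instances in which some labeling satisfies every edge from those in which every labeling satisfies at most $\delta|\mathcal E|$ edges.*

**Proposition 7.1** *Let $\varepsilon>0$. Among the homogeneous systems with integer coefficients whose solution set is a linear subspace, so that $\operatorname{opt}(\sigma)=\tau$, it is NP-hard to distinguish between the following two cases:*

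*(a) $\tau\le(1+\varepsilon)d$ and $\tau\le(2/3+\varepsilon)m$.*

*(b) $\tau\ge(3/2-\varepsilon)d$ and $\tau\ge(1-\varepsilon)m$.*

*Consequently, approximating $\operatorname{opt}(\sigma)$ within any constant factor smaller than $3/2$ is NP-hard.*

Proof. Fix an integer $k\ge\max\{2,2/\varepsilon\}$. Take an instance of label cover for $\delta=1/(4k^3)$, and put $q=|\Sigma|^2$.

*Fractional labelings.* Introduce variables $y_{w,\alpha}$ for $w\in W$, $\alpha\in\Sigma$, and $y_{e,\pi}$ for $e\in\mathcal E$, $\pi\in\Omega_e$. Write $\pi_w$ for the label that $\pi$ gives to the end $w$ of $e$. Consider the homogeneous equations

$$\sum_{\alpha}y_{w,\alpha}=\sum_{\alpha}y_{\tilde w,\alpha}\qquad(w,\tilde w\in W),$$

$$\sum_{\pi\in\Omega_e:\ \pi_w=\alpha}y_{e,\pi}=y_{w,\alpha}\qquad(e\in\mathcal E,\ w\in e,\ \alpha\in\Sigma).$$

Using linear programming, find the variables that vanish on all nonnegative solutions, and substitute zero for them. Let $J$ index the remaining variables, write the resulting equations as $My=0$, and put

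$$\mathcal Y=\{y\in\mathbb R^J_+\mid My=0\}.$$

Then $\mathcal Y$ contains a vector $\bar y$ all of whose coordinates are positive.

For each edge $e$ and each map $\chi:\Sigma^2\to\{1,\dots,k\}$, define the linear form

$$\varphi_{e,\chi}(y)=\sum_{\pi\in\Omega_e}y_{e,\pi}-2q\sum_{\pi\in\Omega_e:\ \chi(\pi)=1}y_{e,\pi}.$$

Let $(\varphi_i)_{i\in I}$ be a list containing the form of each pair $(e,\chi)$ the same positive number of times. Choose this number so that $L:=|I|\ge k|J|$. Since $k$ and $q$ are constants, the list has polynomial length.

*The system.* We work in the product of the space of the columns $M_j$ of $M$ with two copies of $\mathbb R^I$. Let $u_i$ and $\bar u_i$, $i\in I$, be the unit vectors of the first and of the second copy. Let $\varphi_{ij}$ be the coefficient of $y_j$ in $\varphi_i$. The family $\mathcal A$ consists of the vectors

$$g_j=M_j+\sum_{i\in I}\varphi_{ij}u_i\quad(j\in J),\qquad p_i^\pm=-u_i\pm\bar u_i\quad(i\in I),\qquad u_i\quad(i\in I).$$

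The system $\sigma$ has a constraint $a'x\ge0$ for each vector $a$ of $\mathcal A$.

Coefficients $y_j$, $\lambda_i^\pm$ and $\zeta_i$ on these three groups of vectors form a linear dependence if and only if

$$My=0,\qquad\lambda_i^+=\lambda_i^-,\qquad2\lambda_i^+=\varphi_i(y)+\zeta_i\quad(i\in I).\tag{4}$$

Taking $y=\bar y$ and all $\zeta_i$ large shows that the whole family is balanced. So every constraint is an implicit equality and $F$ is a subspace. We have $d=\operatorname{rk}M+2L$ and $m=|J|+3L$, whence

$$2L\le d\le(2+1/k)L,\qquad3L\le m\le(3+1/k)L.\tag{5}$$

*Case 1: some labeling satisfies every edge.* Its incidence vector $y^*$ belongs to $\mathcal Y$. Let $\pi_e$ be the pair of labels of the edge $e$. Then $\varphi_{e,\chi}(y^*)=1$ unless $\chi(\pi_e)=1$. The exceptional indices form a set $I'\subset I$ with $|I'|=L/k$.

For small $\eta>0$, the vector $y=y^*+\eta\bar y\in\mathcal Y$ is strictly positive and satisfies $\varphi_i(y)>0$ for $i\notin I'$. Let $X$ consist of all the $g_j$, all the $p_i^\pm$, and the $u_i$ with $i\in I'$. By (4), with $\zeta_i$ large on $I'$ and zero elsewhere, $X$ is balanced. It has rank $d$, so it is generating. Thus

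$$\tau\le|J|+2L+L/k\le(2+2/k)L.$$

Together with (5), this gives (a).

*Case 2: every labeling satisfies at most $\delta|\mathcal E|$ edges.* We claim that

$$|\{i\in I\mid\varphi_i(y)>0\}|\le2L/k\qquad\text{for every }y\in\mathcal Y.\tag{6}$$

This is clear for $y=0$. Otherwise, scale $y$ so that the variables of each vertex, and hence those of each edge, sum to 1. Call $\pi\in\Omega_e$ *heavy* if $y_{e,\pi}\ge1/(2q)$, and call $e$ *spread* if it has at least $k^2$ heavy pairs.

If $\chi(\pi)=1$ for some heavy pair $\pi$ of $e$, then $\varphi_{e,\chi}(y)\le0$. For a spread edge, the proportion of maps $\chi$ with $\varphi_{e,\chi}(y)>0$ is therefore at most

$$(1-1/k)^{k^2}\le1/k.$$

If $e$ is not spread, it has fewer than $k^2$ heavy pairs, and their total mass is at least $1/2$. The Cauchy–Schwarz inequality gives $\sum_\pi y_{e,\pi}^2\ge1/(4k^2)$.

Now label the vertices independently, giving $w$ the label $\alpha$ with probability $y_{w,\alpha}$. An edge $e=\{w,\tilde w\}$ that is not spread is satisfied with probability

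$$\sum_{\pi\in\Omega_e}y_{w,\pi_w}\,y_{\tilde w,\pi_{\tilde w}}\ge\sum_{\pi\in\Omega_e}y_{e,\pi}^2\ge\frac1{4k^2}.$$

So the proportion of edges that are not spread is at most $4k^2\delta=1/k$. This proves (6).

Let $X$ be any generating set. It contains $p_i^+$ and $p_i^-$ for every $i$, because these are the only vectors whose $\bar u_i$-coordinate is positive and negative, respectively. Take a strictly positive dependence of $X$ and extend it by zero. By (4), it gives some $y\in\mathcal Y$ such that $\varphi_i(y)>0$ whenever $u_i$ is not in $X$. By (6), at most $2L/k$ of the $u_i$ are missing from $X$. Hence

$$\tau\ge(3-2/k)L.$$

Using (5), we get $\tau\ge(3/2-2/k)d$ and $m-\tau\le3L/k\le m/k$. Thus (b) holds.

The last assertion follows because $(3/2-\varepsilon)/(1+\varepsilon)$ tends to $3/2$ as $\varepsilon\to0$. ■

The bound of Proposition 6.1 is also optimal when $\tau$ is far from $d$.

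**Corollary 7.1** *For every rational $\gamma\in[1,2)$ and every $\varepsilon>0$, it is NP-hard to distinguish the consistent systems with $\tau\le(\gamma+\varepsilon)d$ from those with $\tau\ge(1+\gamma/2-\varepsilon)d$.*

Proof. Both $d$ and $\tau$ are additive when systems in disjoint sets of variables are put together. Take a system from Proposition 7.1. After replacing it by a fixed number of disjoint copies, we may assume that

$$d'=\frac{\gamma-1}{2-\gamma}\,d$$

is an integer. Add $d'$ new variables, each with the two constraints $x_i\ge0$ and $-x_i\ge0$. The new codimension $\tilde d=d+d'$ satisfies $d=(2-\gamma)\tilde d$ and $d'=(\gamma-1)\tilde d$, and $\tau$ increases by $2d'$. In case (a), the new value of $\tau$ is at most

$$(1+\varepsilon)d+2d'\le(\gamma+\varepsilon)\tilde d.$$

In case (b), it is at least

$$(3/2-\varepsilon)d+2d'\ge(1+\gamma/2-\varepsilon)\tilde d.\qquad■$$

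One can also count the constraints eliminated instead of those kept. The critical proportion is then one third.

**Corollary 7.2** *The following statements hold for finite consistent rational systems and each fixed $\varepsilon>0$:*

*(i) If $\rho m$ constraints can be eliminated simultaneously without changing $F$, then at least $\big((3\rho-1)/2-\varepsilon\big)m$ can be eliminated in polynomial time.*

*(ii) It is NP-hard to distinguish the systems in which at least $(1/3-\varepsilon)m$ constraints can be eliminated simultaneously from those in which at most $\varepsilon m$ can.*

Proof. In (i) we have $\operatorname{opt}(\sigma)\le(1-\rho)m$, so Proposition 6.1 keeps at most $(3/2+\varepsilon)(1-\rho)m$ constraints. Statement (ii) is contained in Proposition 7.1. ■

## 8 Conclusion

For finite consistent systems with rational data, the mappings considered in [13] fall into two groups with respect to simultaneous elimination.

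(I) For the dual optimal set, the smallest admissible subsystem is unique and can be found in polynomial time. It consists of the binding constraints.

(II) For the feasible set, the primal optimal set and both value functions, the admissible subsystems are the same. A smallest one can be approximated within $3/2+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$, and not within $3/2-\varepsilon$ unless P = NP. If $F$ has nonempty interior, the problem is solved exactly by Corollary 3.1.

The algorithm locates the threshold but is not practical: the degree of its running time is bounded only by $\exp\big(O(\varepsilon^{-3}\log(2/\varepsilon))\big)$. We do not know whether the ratio $3/2$ itself can be attained in polynomial time, as it can for digraphs.

## References

[1] Amaldi, E. and Kann, V., 1998, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237-260.

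[2] Amaldi, E., Pfetsch, M.E., and Trotter, L.E., 2003, On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. *Mathematical Programming*, **95**, 533-554.

[3] Arora, S., Babai, L., Stern, J., and Sweedyk, Z., 1997, The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, **54**, 317-331.

[4] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., 1998, Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**, 501-555.

[5] Avis, D. and Jordan, C., 2024, Parallel redundancy removal in lrslib with application to projections. arXiv:2406.00065.

[6] Berman, P., DasGupta, B., and Karpinski, M., 2009, Approximating transitive reductions for directed networks. In: *Algorithms and Data Structures (WADS 2009)*, Lecture Notes in Computer Science 5664, 74-85.

[7] Boot, J.C.G., 1962, On trivial and binding constraints in programming problems. *Management Science*, **8**, 419-441.

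[8] Charnes, A., Cooper, W.W., and Thompson, G.L., 1962, Some properties of redundant constraints and extraneous variables in direct and dual linear programming problems. *Operations Research*, **10**, 711-723.

[9] Clarkson, K.L., 1994, More output-sensitive geometric algorithms. In: *Proceedings of the 35th IEEE Symposium on Foundations of Computer Science*, 695-702.

[10] Cornaz, D., Kerleau, S., and Royer, C.W., 2024, A characterization of positive spanning sets with ties to strongly connected digraphs. Preprint.

[11] Davis, C., 1954, Theory of positive linear dependence. *American Journal of Mathematics*, **76**, 733-746.

[12] Fukuda, K., Gärtner, B., and Szedlák, M., 2014, Combinatorial redundancy detection. arXiv:1412.1241.

[13] Goberna, M.A., Jornet, V., and Molina, M., 2006, Excess information in parametric linear optimization. *Optimization*, **55**, 555-568.

[14] Karwan, M., Lotfi, V., Telgen, J., and Zionts, S., 1983, *Redundancy in Mathematical Programming*. (Berlin: Springer).

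[15] Khuller, S., Raghavachari, B., and Young, N., 1995, Approximating the minimum equivalent digraph. *SIAM Journal on Computing*, **24**, 859-872.

[16] Lee, J., Sviridenko, M., and Vondrák, J., 2013, Matroid matching: the power of local search. *SIAM Journal on Computing*, **42**, 357-379.

[17] Moyles, D.M. and Thompson, G.L., 1969, An algorithm for finding a minimum equivalent graph of a digraph. *Journal of the ACM*, **16**, 455-460.

[18] Raz, R., 1998, A parallel repetition theorem. *SIAM Journal on Computing*, **27**, 763-803.

[19] Schrijver, A., 1986, *Theory of Linear and Integer Programming*. (Chichester: Wiley).

[20] Shephard, G.C., 1971, Diagrams for positive bases. *Journal of the London Mathematical Society (2)*, **4**, 165-175.

[21] Sou, K.C., 2015, Minimum equivalent precedence relation systems. arXiv:1503.04753.

[22] Steinitz, E., 1916, Bedingt konvergente Reihen und konvexe Systeme (Schluss). *Journal für die reine und angewandte Mathematik*, **146**, 1-52.

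[23] Telgen, J., 1983, Identifying redundant constraints and implicit equalities in systems of linear constraints. *Management Science*, **29**, 1209-1222.

[24] Vetta, A., 2001, Approximating the minimum strongly connected subgraph via a matching lower bound. In: *Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms*, 417-426.
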